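\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Direct Decomposition of the Fat-shattering Dimension for Multi-category Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Musayeva proved that passing from a class of real-valued functions to the margin class of the associated $C$-category classifiers costs a factor $O(C\ln^2 C)$ in the fat-shattering dimension, and only a constant factor in the scale. We give a short, self-contained proof of this theorem, with its constants and at a better scale. The proof is a single induction on the number of shattered points and uses no covering or packing numbers. The same induction gives the corresponding sample complexity estimate, and a variant of it lowers the factor to the optimal order $C\ln C$. We also show that the stated specialization of the sample complexity estimate to functions of bounded variation needs an additional hypothesis.
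\end{abstract}

\section{Introduction}

A multi-category margin classifier computes one real score for each of $C$ categories, and is judged by the gap between the score of the correct category and the best competing score. To learn how its generalization performance depends on $C$, one bounds the capacity of the class of these gaps by that of the class of scores. Such a bound is called a decomposition. For the fat-shattering dimension, Duan \cite{Duan} obtained one in which the scale shrinks by a factor of order $\sqrt C$. The main contribution of Musayeva \cite[Theorem~3]{Mus} is a decomposition with a factor $O(C\ln^2C)$ in which the scale is only divided by $4$. This is the theorem we reprove.

The earlier proofs known to us all begin by approximating each component class by a small finite set. Musayeva passes from shattering to packing and covering numbers, decomposes the latter by a lemma of Guermeur \cite{Gue}, applies the $L_\infty$-norm entropy bound of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}, and solves the resulting implicit inequality. Most of the work lies in the entropy bound, whose proof is a pairing and pigeonhole recursion on separated families. Attias and Kontorovich \cite[Theorem~2]{AK} follow this route with the deeper entropy bound of Rudelson and Vershynin, and obtain a factor $C\ln^{1+\alpha}C$ with a loss of order $1/\alpha$ in the scale. Their Theorem~1 uses instead the disambiguation theorem of Alon, Hanneke, Holzman and Moran \cite{AHHM}, but it concerns rules that commute with shifts, and the margin does not. More recently, Aiyer, Mansour, Moran, Shao and Waknine \cite{AMMSW} built $L_\infty$-norm covers at the optimal scale out of disambiguations, and combined these covers to treat Lipschitz aggregations.

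We dispense with the approximation. Two ideas are borrowed. One is the superadditivity of the number of shattered sets, which goes back to Pajor \cite{Paj} and is used for real-valued functions in \cite{ABCH,MV}. The other, from \cite{AHHM}, is to halve this number at each point. Our step is to multiply these numbers over the $C$ components and to observe that a suitable power of the product bounds the number of sign patterns directly. There is then no cover or disambiguation to construct and count, no separated family to split, and no implicit inequality to solve. The borrowed facts take a few lines and are proved below, so the proof of the decomposition relies on no outside result. It is a direct decomposition in the sense discussed in the conclusions of \cite{Mus}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:halving} proves the halving lemma. Section~\ref{sec:decomp} deduces the decomposition and then the sample complexity estimate, and discusses bounded variation. Section~\ref{sec:concl} concludes. The Appendix, which is not needed for the main result, removes one logarithm.

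\section{Preliminaries}\label{sec:prelim}

Let $\mathcal X$ be a set, $\mathcal Y=\{1,\dots,C\}$ with $C\geqslant2$, and $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\mathcal G_0$ be any nonempty class of functions from $\mathcal X$ to $[0,M]$, where $M\geqslant1$, and let $\mathcal G=\mathcal G_0^C$. For $g\in\mathcal G$ and $\gamma\in(0,1]$, the margin function and its truncation are
\[
f_g(x,y)=\frac12\Bigl(g_y(x)-\max_{k\neq y}g_k(x)\Bigr),\qquad
f_{g,\gamma}=\max\bigl(0,\min(\gamma,f_g)\bigr).
\]
Write $\mathcal F_{\mathcal G,\gamma}=\{f_{g,\gamma}:g\in\mathcal G\}$. Outside the Appendix, our upper bounds use only one property of these functions: $f_{g,\gamma}(x,y)=\psi_y(g(x))$ for a map $\psi_y:\mathbb R^C\to[0,\gamma]$ satisfying
\begin{equation}\label{eq:lip}
|\psi_y(v)-\psi_y(v')|\leqslant\max_k|v_k-v'_k|.
\end{equation}

A class $\mathcal F$ of real-valued functions \emph{$\epsilon$-shatters} the points $z_1,\dots,z_n$, with witness $s\in\mathbb R^n$, if every $b\in\{-1,1\}^n$ is realized by some $f\in\mathcal F$, meaning that $b_i(f(z_i)-s_i)\geqslant\epsilon$ for all $i$. The \emph{fat-shattering dimension} $d_{\mathcal F}(\epsilon)$ is the supremum of such $n$. It is nonincreasing in $\epsilon$. The dimensions of $\mathcal G_0$ that appear in our upper bounds are assumed finite, since otherwise there is nothing to prove.

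\section{A Halving Lemma for Product Classes}\label{sec:halving}

Fix a step $\tau\in(0,M]$ and a set $T\subseteq\mathcal X$ of at most $n$ points. Consider pairs $(S,w)$ with $S\subseteq T$ and $w:S\to\tau\mathbb Z$. A class $H\subseteq\mathcal G_0$ \emph{shatters the pair} $(S,w)$ if for every $S'\subseteq S$ there is $h\in H$ with
\[
h\geqslant w\ \text{ on }S'\qquad\text{and}\qquad h\leqslant w-\tau\ \text{ on }S\setminus S'.
\]
Let $\Phi(H)$ be the number of pairs shattered by $H$. Thus $\Phi(\emptyset)=0$, and otherwise $\Phi(H)\geqslant1$ because of the pair with $S=\emptyset$.

In a shattered pair, $|S|\leqslant D:=d_{\mathcal G_0}(\tau/2)$, and each value of $w$ is one of the at most $r:=M/\tau$ grid points in $[\tau,M]$. Hence, for every $q\geqslant1$,
\begin{equation}\label{eq:count}
\Phi(\mathcal G_0)\leqslant\sum_{j\leqslant D}\binom nj r^j
\leqslant (qr)^D\sum_{j\leqslant n}\binom nj q^{-j}
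\leqslant\Bigl(\frac{qM}{\tau}\Bigr)^{D}e^{n/q}.
\end{equation}

Given $x\in T$, let $H^{\leqslant t}=\{h\in H:h(x)\leqslant t\}$ and $H^{\geqslant t}=\{h\in H:h(x)\geqslant t\}$. The first lemma is the classical superadditivity \cite{Paj,ABCH,MV}.

\begin{lemma}\label{lem:super}
For all $H\subseteq\mathcal G_0$, $x\in T$ and $t\in\tau\mathbb Z$,
\[
\Phi(H^{\leqslant t-\tau})+\Phi(H^{\geqslant t})\leqslant\Phi(H).
\]
\end{lemma}

\begin{proof}
A pair $(S,w)$ shattered by either subclass is shattered by $H$. If $x\in S$, shattering by the first subclass forces $w(x)<t$, and shattering by the second forces $w(x)>t$. So a pair shattered by both has $x\notin S$. Adding $x$ to it, with $w(x)=t$, gives a pair shattered by $H$ and by neither subclass. This extension is injective, so it makes up for the pairs counted twice.
\end{proof}

A \emph{product} is a class $\mathcal H=H_1\times\dots\times H_C$ with each $H_k\subseteq\mathcal G_0$. Its \emph{potential} is $\Psi(\mathcal H)=\prod_k\Phi(H_k)$.

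\begin{lemma}\label{lem:halving}
Let $\mathcal H$ be a nonempty product and let $z=(x,y)\in T\times\mathcal Y$. There are a number $c\in[0,\gamma]$ and products $\mathcal H^1,\dots,\mathcal H^{2C}$, each of potential at most $\Psi(\mathcal H)/2$, whose union contains every $g\in\mathcal H$ with $|f_{g,\gamma}(z)-c|\geqslant\tau$.
\end{lemma}

\begin{proof}
Let $t_k$ be the largest $t\in\tau\mathbb Z$ with $\Phi(H_k^{\geqslant t})>\Phi(H_k)/2$. It exists because this inequality holds at $t=0$ and fails for $t>M$. By maximality and by Lemma~\ref{lem:super}, respectively,
\begin{equation}\label{eq:median}
\Phi(H_k^{\geqslant t_k+\tau})\leqslant\tfrac12\Phi(H_k),\qquad
\Phi(H_k^{\leqslant t_k-\tau})\leqslant\tfrac12\Phi(H_k).
\end{equation}
Replacing one factor $H_k$ of $\mathcal H$ by one of these two subclasses gives the $2C$ products. If $g\in\mathcal H$ lies in none of them, then $|g_k(x)-t_k|<\tau$ for all $k$. By \eqref{eq:lip}, we may take $c=\psi_y(t_1,\dots,t_C)$.
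\end{proof}

\section{Decomposition and Sample Complexity Estimate}\label{sec:decomp}

\subsection{Fat-shattering Dimension}

Shattering requires the number of sign patterns to double at each point. By Lemma~\ref{lem:halving}, one of the two signs is available only in subclasses whose potential has been halved. We raise the potential to a power large enough that these subclasses together count for half as much as the whole class. The growth rate is then $3/2$ instead of $2$.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,M]$, $D=d_{\mathcal G_0}(\epsilon/2)$ and $a=\log_2(4C)$. Then
\begin{equation}\label{eq:main}
d_{\mathcal F_{\mathcal G,\gamma}}(\epsilon)\leqslant7aCD\ln\Bigl(\frac{7aCM}{\epsilon}\Bigr).
\end{equation}
In particular, the bound of \cite[Theorem~3]{Mus} holds:
\begin{equation}\label{eq:mus}
d_{\mathcal F_{\mathcal G,\gamma}}(\epsilon)\leqslant32\,C\,d_{\mathcal G_0}\Bigl(\frac\epsilon4\Bigr)\ln^2\Bigl(\frac{256CM^2}{\epsilon^2}\,d_{\mathcal G_0}\Bigl(\frac\epsilon4\Bigr)\Bigr),
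\end{equation}
where the right-hand side is read as $0$ if $d_{\mathcal G_0}(\epsilon/4)=0$.
\end{theorem}

\begin{proof}
Suppose that the points $z_i=(x_i,y_i)$, $1\leqslant i\leqslant n$, are $\epsilon$-shattered with witness $s$. Take $T=\{x_1,\dots,x_n\}$ and $\tau=\epsilon$. For a product $\mathcal H$ and $0\leqslant m\leqslant n$, let $N_m(\mathcal H)$ be the number of patterns $b\in\{-1,1\}^m$ for which some $g\in\mathcal H$ satisfies $b_i(f_{g,\gamma}(z_i)-s_i)\geqslant\epsilon$ for all $i\leqslant m$. We show by induction on $m$ that, for all products,
\begin{equation}\label{eq:ind}
N_m(\mathcal H)\leqslant(3/2)^m\,\Psi(\mathcal H)^a.
\end{equation}
This is clear if $m=0$ or if $\mathcal H$ is empty. Otherwise apply Lemma~\ref{lem:halving} at $z_m$, and choose a sign $\beta$ with $\beta(c-s_m)\leqslant0$. Any $g\in\mathcal H$ that realizes a pattern ending in $\beta$ has $|f_{g,\gamma}(z_m)-c|\geqslant\epsilon$, so it lies in some $\mathcal H^j$. At most $N_{m-1}(\mathcal H)$ patterns end in $-\beta$. Therefore
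\[
N_m(\mathcal H)\leqslant N_{m-1}(\mathcal H)+\sum_{j=1}^{2C}N_{m-1}(\mathcal H^j)
\leqslant\Bigl(1+\frac{2C}{2^{a}}\Bigr)(3/2)^{m-1}\Psi(\mathcal H)^a,
\]
which is \eqref{eq:ind} because $2^a=4C$.

Now $N_n(\mathcal G)=2^n$ and $\ln(4/3)\geqslant2/7$. So \eqref{eq:ind}, followed by \eqref{eq:count} with $q=7aC$, gives
\[
\frac{2n}7\leqslant aC\ln\Phi(\mathcal G_0)\leqslant aCD\ln\Bigl(\frac{7aCM}\epsilon\Bigr)+\frac n7 .
\]
This proves \eqref{eq:main}.

For \eqref{eq:mus}, put $L=\ln(256CM/\epsilon)$. Then $a\leqslant2L$, and $\ln(7aCM/\epsilon)\leqslant2L$ since $a\leqslant4C$. Thus the right-hand side of \eqref{eq:main} is at most $28CDL^2$. This suffices, as $D\leqslant d_{\mathcal G_0}(\epsilon/4)$ and $M/\epsilon\geqslant1$.
\end{proof}

Inequality \eqref{eq:mus} holds a fortiori if its logarithm is taken in base $2$.

\subsection{Sample Complexity}

In \cite{Mus} the sample complexity is reached through entropy bounds and a deviation inequality for covering numbers. Here the induction above applies once more, with an exponential moment in place of the number of patterns.

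The truncated hinge loss of $g$ at $z$ is $\ell_g(z)=1-f_{g,\gamma}(z)/\gamma\in[0,1]$. Let $Z,Z_1,\dots,Z_n$ be independent with a common law on $\mathcal Z$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Under the measurability convention of \cite{Mus}, set
\[
\Delta_n=\sup_{g\in\mathcal G}\Bigl(\mathbb E\,\ell_g(Z)-\frac1n\sum_{i=1}^n\ell_g(Z_i)\Bigr),\qquad
\hat R_n=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i\ell_g(Z_i).
\]
We use two textbook facts about $[0,1]$-valued classes, symmetrization and McDiarmid's inequality (see \cite[proof of Theorem~3.3]{MRT}):
\begin{equation}\label{eq:textbook}
\mathbb E\Delta_n\leqslant2\,\mathbb E\hat R_n,\qquad
\mathbb P(\Delta_n>\mathbb E\Delta_n+u)\leqslant e^{-2nu^2}\quad(u>0).
\end{equation}

\begin{theorem}\label{thm:sample}
There is an absolute constant $K_0$ such that, for all $\epsilon,\delta\in(0,1)$, we have $\mathbb P(\Delta_n>\epsilon)\leqslant\delta$ whenever
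\[
n\geqslant\frac1{\epsilon^2}\Bigl(K_0\,C\,d_{\mathcal G_0}\Bigl(\frac{\epsilon\gamma}{64}\Bigr)\ln^2\Bigl(\frac{CM}{\epsilon\gamma}\Bigr)+\ln\frac1\delta\Bigr).
\]
\end{theorem}

\begin{proof}
Fix the sample $z_i=(x_i,y_i)$ and let $T=\{x_1,\dots,x_n\}$. Put $\eta=\epsilon/32$, $\tau=\eta\gamma$, $D=d_{\mathcal G_0}(\tau/2)$ and, this time, $a=\log_2(6C/\eta^2)$. With the convention $\sup\emptyset=0$, we claim that every product satisfies
\[
E_m(\mathcal H):=\mathbb E_\sigma\sup_{g\in\mathcal H}\prod_{i\leqslant m}e^{\eta\sigma_i\ell_g(z_i)}\leqslant e^{5m\eta^2/2}\,\Psi(\mathcal H)^a .
\]
This is clear if $m=0$ or if $\mathcal H$ is empty. Otherwise apply Lemma~\ref{lem:halving} at $z_m$. For $g\in\mathcal H$ outside all the $\mathcal H^j$, the last factor is at most $\exp(\eta\sigma_m(1-c/\gamma)+\eta^2)$. The mean of this bound is at most $e^{\eta^2}\cosh\eta\leqslant e^{3\eta^2/2}$. For the other $g$, the last factor is at most $3$. Since $\sigma_m$ is independent of the earlier signs,
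\[
E_m(\mathcal H)\leqslant e^{3\eta^2/2}E_{m-1}(\mathcal H)+3\sum_{j=1}^{2C}E_{m-1}(\mathcal H^j).
\]
The claim follows by induction, because $e^{3\eta^2/2}+6C2^{-a}=e^{3\eta^2/2}+\eta^2\leqslant e^{5\eta^2/2}$.

Jensen's inequality and \eqref{eq:count} with $q=2aC/\eta^2$ now give
\[
n\eta\hat R_n\leqslant\ln E_n(\mathcal G)\leqslant3n\eta^2+aCD\ln\Bigl(\frac{2aCM}{\eta^3\gamma}\Bigr).
\]
Both $a$ and the last logarithm are at most an absolute constant times $\ln(CM/(\epsilon\gamma))$. For $K_0$ large enough, the last term is therefore at most $n\eta^2$, and $\hat R_n\leqslant4\eta=\epsilon/8$ for every sample. By \eqref{eq:textbook}, $\mathbb E\Delta_n\leqslant\epsilon/4$ and $\mathbb P(\Delta_n>\epsilon)\leqslant e^{-9n\epsilon^2/8}\leqslant\delta$.
\end{proof}

Theorem~4 of \cite{Mus} is stated for functions on $[0,A]^d$ whose total variation is bounded by $V$. It rests on the estimate of \cite[Theorem~2]{Mus},
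\begin{equation}\label{eq:bv}
d_{\mathcal G_0}(t)\leqslant(1+B/t)^d,\qquad B=A\sqrt{VKd},
\end{equation}
where the constant $K$ may be enlarged so that $B\geqslant1$. Put $F=(B/(\epsilon\gamma))^d$. Any class satisfying \eqref{eq:bv} has $d_{\mathcal G_0}(\epsilon\gamma/64)\leqslant65^dF$. For such a class, Theorem~\ref{thm:sample} shows that
\[
n\geqslant\frac1{\epsilon^2}\Bigl(65^dK_0\,CF\ln^2\Bigl(\frac{CM^2}{\epsilon^2\gamma^2}F\Bigr)+\ln\frac2\delta\Bigr)
\]
suffices. This is the first, and the sharper, of the two estimates in \cite[Theorem~4]{Mus}.

\begin{remark}
For $d\geqslant2$, \eqref{eq:bv} has to be taken as a hypothesis: bounded variation alone implies neither it nor any finite sample complexity. Let $\mathcal G_0$ consist of the continuous functions $[0,1]^d\to[0,1]$ of total variation at most $V>0$. For a finite set $S$, let $h(x)=\max(0,1-\operatorname{dist}(x,S)/\rho)$. This function is $1/\rho$-Lipschitz and its support has volume at most $|S|(2\rho)^d$. Its variation is thus at most $|S|2^d\rho^{d-1}$, so $h\in\mathcal G_0$ for small $\rho$. It follows that every finite set is $\frac12$-shattered.

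Moreover, let $Z=(X,1)$ with $X$ uniform, let $\gamma=1/2$, and let $S$ be the set of sample points. The classifier $g=(h,0,\dots,0)$ has zero empirical loss, while its expected loss tends to $1$ as $\rho\to0$. Hence $\Delta_n=1$ for every $n$. The decomposition theorem is unaffected, since it needs no regularity.
\end{remark}

\section{Conclusions}\label{sec:concl}

The decomposition of \cite{Mus} follows from one halving lemma and one induction, and so does the sample complexity estimate in terms of the component fat-shattering dimension. Both proofs use only \eqref{eq:lip}, so they extend to other ways of combining scores that are Lipschitz in the supremum norm. We have not optimized the logarithms in Theorem~\ref{thm:sample}. Sharp uniform convergence bounds in terms of the fat-shattering dimension are proved by chaining in \cite{CEP,AHMW}, and can be combined with Theorem~\ref{thm:sharp} below.

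\appendix

\section{Removing one logarithm}

The exponent $a=\log_2(4C)$ pays for the $2C$ subclasses of Lemma~\ref{lem:halving}. The particular form of the margin allows the exponent $2$. For a fixed class and scale, the resulting order $C\ln C$ can also be deduced from the $O(\ln n)$ entropy bound of \cite[Theorem~2]{AMMSW}. The argument below is direct and has explicit constants.

\begin{theorem}\label{thm:sharp}
For every $\epsilon\in(0,M]$,
\[
d_{\mathcal F_{\mathcal G,\gamma}}(\epsilon)\leqslant22\,C\,d_{\mathcal G_0}\Bigl(\frac\epsilon2\Bigr)\ln\Bigl(\frac{22CM}\epsilon\Bigr).
\]
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}. Shattering forces $0<s_i<\gamma$, so $b_i(f_{g,\gamma}(z_i)-s_i)\geqslant\epsilon$ implies $b_i(f_g(z_i)-s_i)\geqslant\epsilon$. We show by induction that
\[
N_m(\mathcal H)\leqslant(5/3)^m\Psi(\mathcal H)^2 .
\]
As before, assume that $m\geqslant1$ and $\mathcal H\neq\emptyset$. Put $W=(5/3)^{m-1}\Psi(\mathcal H)^2$. At most $W$ patterns end in each sign, so it is enough to find a sign in which at most $2W/3$ end.

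Write $z_m=(x,y)$. Take $t_y$ from \eqref{eq:median}, and let $u$ be the least element of $\epsilon\mathbb Z$ with $u\geqslant t_y-2s_m$. By the definition of $f_g$:
\begin{itemize}
\item if $g$ realizes $+1$ at $z_m$, then $g_y(x)\geqslant t_y+\epsilon$, or else $g_k(x)\leqslant u-\epsilon$ for all $k\neq y$;
\item if $g$ realizes $-1$ at $z_m$, then $g_y(x)\leqslant t_y-\epsilon$, or else $g_k(x)\geqslant u$ for some $k\neq y$.
\end{itemize}
Let $p_k=\Phi(H_k^{\geqslant u})/\Phi(H_k)$ and $p=\sum_{k\neq y}p_k$. By Lemma~\ref{lem:super}, $\Phi(H_k^{\leqslant u-\epsilon})\leqslant(1-p_k)\Phi(H_k)$. Apply the induction hypothesis to the products described in the two items. The numbers $N^\pm$ of patterns ending in $\pm1$ then satisfy
\begin{align*}
N^+&\leqslant\Bigl(\frac14+\prod_{k\neq y}(1-p_k)^2\Bigr)W\leqslant\Bigl(\frac14+e^{-2p}\Bigr)W,\\
N^-&\leqslant\Bigl(\frac14+\sum_{k\neq y}p_k^2\Bigr)W\leqslant\Bigl(\frac14+p^2\Bigr)W.
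\end{align*}
The first bound is below $2W/3$ if $p\geqslant1/2$, and the second is if $p<1/2$. This completes the induction.

Finally, $\ln(6/5)\geqslant2/11$, so \eqref{eq:count} with $q=22C$ gives
\[
\frac{2n}{11}\leqslant2C\ln\Phi(\mathcal G_0)\leqslant2CD\ln\Bigl(\frac{22CM}\epsilon\Bigr)+\frac n{11}.\qedhere
\]
\end{proof}

\begin{remark}
The order $C\ln C$ cannot be improved. Let $\mathcal G_0$ consist of the constant $1$ and the indicators of half-spaces of $\mathbb R^d$, $d\geqslant4$, so that $d_{\mathcal G_0}(1/8)=d+1$. For $g_1=1$ and $\gamma=1$ we have $f_{g,\gamma}(x,1)=\frac12(1-\max_{k>1}g_k(x))$. Hence $d_{\mathcal F_{\mathcal G,\gamma}}(1/4)$ is at least the VC-dimension of unions of $C-1$ half-spaces, which is $\Omega(dC\ln C)$ by \cite{CKM}.
\end{remark}

\end{document}
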